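# Ensembling without the star step

Claude

*Autonomous unpublished manuscript*

## Abstract

The Star$_d$ algorithm of Zinchenko and Lishudi trains $d$ networks from independent seeds to accuracy $\Delta$ and then fits one more network against them. We determine when this last step can be dropped. For a dictionary of $M$ functions, $n$ observations and confidence $1-\delta$, the first step alone attains the optimal excess risk only if its members are allowed to be undertrained. The necessary and sufficient order of $\Delta$ is $\log M/n+\sqrt{\log(1/\delta)/n}$, where earlier constructions needed $\sqrt{\log(M/\delta)/n}$. The number of seeds required for a rate of order $1/n$ is $\log_2(1/\delta)\pm2$. We also find the minimax rate with fewer seeds or a smaller tolerance. The upper bounds follow from an inequality showing that overfitting forces the existence of exponentially many well separated near-minimizers.

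## 1 Introduction

A common way to improve a neural network is to train it several times from different seeds and average the results [LPB17]. Aggregation theory gives a reason to expect a gain. In the worst case, a rule that selects one of $M$ functions has excess squared risk of order $\sqrt{\log M/n}$ [JRT08], while a suitable convex combination attains $\log M/n$ [Tsy03, Aud07].

Zinchenko and Lishudi [ZL22] connect the two ideas. Their Star$_d$ algorithm first computes $d$ approximate empirical risk minimizers from independent seeds. It then freezes them and trains a new block together with a layer of convex weights. Put
$$r=\frac{\log(2M)}n,\qquad u=\frac{\log(1/\delta)}n,$$
where for networks $M$ is a covering number. Their bound on the excess risk has order $dr+\Delta_1+\Delta_2$, with $\Delta_1,\Delta_2$ the optimization errors of the two steps.

Their experiments raise a question that this bound does not answer. Plain averaging, their "Ensemble" baseline, comes close to Star$_d$. They also point out that the optimizer may give the new block zero weight, which leaves only a convex combination of the first $d$ runs. Could the guarantee hold for the first step alone? We answer this for arbitrary training rules and arbitrary convex layers.

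Our *main results* are the following.

- **Tolerance.** The first step alone can attain the optimal rate $r+u$ if and only if the allowed optimization error is at least of order $r+\sqrt u$. If the members are trained much more accurately, no number of them suffices.
- **Seeds.** With this tolerance, $\log_2(1/\delta)+2$ seeds give the optimal rate. With at most $\log_2(1/\delta)-2$ seeds, every training rule has worst-case excess risk at least of order $n^{-1/2}$.
- **Rate below the thresholds.** For $d\ge2$ and $\Delta\gtrsim r$, if the seeds or the tolerance fall short by a suitable constant factor, the minimax rate is $r+\sqrt u+\min\{u/\Delta,\sqrt r\}$. In particular, two seeds can already remove the square root from the complexity term.
- **Separated minimizers.** If an empirical risk minimizer has excess risk $\varepsilon\gtrsim\Delta\gtrsim r$, then, outside an event of small probability, there are $e^{cn\Delta\varepsilon}$ functions that are $\Delta$-minimizers and lie at mutual distance at least $\sqrt\varepsilon$.

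Section 2 reviews earlier work. Section 3 states the results, including their form for sparse ReLU networks. Section 4 describes the examples behind the lower bounds, and Section 5 discusses what remains open. The proofs are in Appendix A.

## 2 Related work

### 2.1 Ensemble strategies

*Independent runs.* Deep ensembles [LPB17] and bagging [Bre96] average predictors that are i.i.d. given the sample. Under squared loss, the gain from averaging equals the variance of the members [KV95]. Mattei and Garreau [MG23] study how the expected loss changes with the number of members. We instead compare the ensemble with the best function of the class, with high probability, and optimize over the training rule.

*Multiplicity of good fits.* Breiman [Bre01] emphasized that very different predictors often fit the data almost equally well. For Gaussian fields, Chatterjee [Cha14] and Ding, Eldan and Zhai [DEZ15] prove that superconcentration yields many distant near-maximizers. Theorem 3.3 is a statement of this kind for empirical risks, with overfitting as its hypothesis.

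Its proof draws on two known ideas. In Gaussian regression, the optimism of exponential weights is governed by their variance [LB06]; see [HRW26a] for optimality in expectation under random design. Also, a PAC-Bayesian prior may be localized [Cat07] or fitted on a random part of the sample [NHD+19].

### 2.2 Star algorithm and almost minimizers

Audibert's star estimator [Aud07] combines two functions and attains the rate $r+u$. The analysis in [ZL22] follows the offset method of [LRS15].

The closest work to ours is that of Lecué and Mendelson [LM09]. On half of the sample, they retain the functions $f$ whose empirical risk exceeds that of the minimizer $\hat g$ by at most
$$C\max\{\sqrt{r+u}\,\|f-\hat g\|_n,\ r+u\}.$$
They then aggregate these functions on the other half. Gaïffas and Lecué [GL11] show that two of the retained functions suffice. Kanade, Rebeschini and Vaškevičius [KRV22] use a midpoint and avoid splitting the sample. Our two-point rule in Theorem 3.4(b) is a variant of these estimators.

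In all three papers the worst-case tolerance is $\sqrt{r+u}$, which ensures that the best function is retained. We lower it to $r+\sqrt u$, at which the best function may well be discarded, and we show that this order is optimal. For $\log M=\sqrt n$ and fixed $\delta$, the improvement is from $n^{-1/4}$ to $n^{-1/2}$.

Høgsgaard, Rebeschini and Wegel [HRW26b] show that estimators which prune by a threshold cannot be optimal at all confidence levels at once. Thus it is known that the tolerance must depend on $\delta$, and we claim no novelty for the case $M=2$ of Theorem 3.2(b).

## 3 Theoretical results

Let $S_n=(X_i,Y_i)_{i=1}^n$ be an i.i.d. sample from a distribution $P$ with $Y\in[0,1]$. Let $\mathcal F$ be a dictionary of at most $M$ functions with values in $[0,1]$. Write $R$ and $R_n$ for the true and empirical squared risks, and $\|\cdot\|$ and $\|\cdot\|_n$ for the true and empirical $L_2$ norms. Let $f^*$ minimize $R$ over $\mathcal F$, and put
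$$\mathcal E(g)=R(g)-R(f^*).$$
A function $f\in\mathcal F$ is a *$\Delta$-minimizer* if $R_n(f)\le\min_{\mathcal F}R_n+\Delta$.

Throughout, $M\ge2$, $\delta\le10^{-4}$ and $r+u\le1$. The letters $c,C$ denote positive absolute constants whose values may change.

**Definition 3.1.** A *$(d,\Delta)$-ensemble* is an estimator
$$\bar f=\sum_{i=1}^d\lambda_i\hat g_i,\qquad \hat g_i=\mathcal A(S_n,\mathrm{seed}_i).$$
The seeds are i.i.d. and independent of $S_n$, and the training rule $\mathcal A$ always returns a $\Delta$-minimizer. The convex weights $\lambda_i$ may depend on the sample and on all the seeds. The ensemble is *plain* if $\lambda_i=1/d$.

The rule and the weights may use $\mathcal F,n,d,\Delta,\delta$, but not $P$. The choice $\Delta=1$ allows every rule with values in $\mathcal F$. With probabilities taken over the sample and the seeds, the minimax rate is
$$\psi(d,\Delta)=\sup_{|\mathcal F|\le M}\ \inf_{\bar f}\ \inf\Big\{\varepsilon\ge0:\ \sup_P\mathbb P\big(\mathcal E(\bar f)>\varepsilon\big)\le\delta\Big\}.$$
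When the infimum runs over all estimators, this quantity has order $r+u$ ([Tsy03, Aud07]; see [HRW26b, Eq. (1)]). In particular,
$$\psi(d,\Delta)\ge c(r+u).\tag{1}$$
Ensembles face three further obstructions.

**Theorem 3.2 (Lower bounds).**

(a) If $d+1<\log_2(1/\delta)$, then for every $\Delta$,
$$\psi(d,\Delta)\ge\sqrt{\frac{\log(1/\delta)-(d+1)\log2}{8n}}.$$

(b) If $\Delta\le\sqrt u/256$, then for every $d$,
$$\psi(d,\Delta)\ge\frac1{256}\min\Big\{\frac u\Delta,\sqrt{r+u}\Big\}.$$

(c) Let $m$ be an integer with $14\le m\le\min\{M-1,r^{-1/4}\}$. If $\Delta\le cr/\log m$, then for every $d$,
$$\psi(d,\Delta)\ge\frac{cm^2}{\log m}\,r.$$

Parts (b) and (c) do not use independence of the members. They apply to every convex combination of $\Delta$-minimizers. When $m=\lfloor r^{-1/4}\rfloor$ is allowed, (c) gives $c\sqrt r/\log(1/r)$. Up to a logarithm, an accurately trained ensemble is then no better than one member.

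The matching upper bounds rest on the next result.

**Theorem 3.3 (Overfitting forces separated minimizers).** Let $\Delta\ge4000r$ and $\varepsilon\ge10\Delta$, and put $y=n\Delta\varepsilon/960$. The following holds with probability at least $1-3e^{-y}$. If some $(\Delta/2)$-minimizer has excess risk at least $\varepsilon$, then there is a set of at least $e^y$ $\Delta$-minimizers, any two of which satisfy
$$\|f-g\|^2>\frac{\varepsilon\Delta}{4000\,r}.$$

When $\Delta$ is a large multiple of $r$, the squared distances exceed $\varepsilon$ by a large factor. Averaging can then recover more than was lost to overfitting.

**Theorem 3.4 (Upper bounds).** Each of the following bounds holds for every $P$ with probability at least $1-\delta$.

(a) If $d\ge2$ and $\Delta\ge Cr$, there is a plain $(d,\Delta)$-ensemble with
$$\mathcal E(\bar f)\le C\Big(r+\sqrt u+\min\Big\{\frac u\Delta,\sqrt r\Big\}\Big).$$

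(b) If $d\ge\log_2(4/\delta)$ and $\Delta\ge C(r+\sqrt u)$, there is a $(d,\Delta)$-ensemble with
$$\mathcal E(\bar f)\le C(r+u).$$
If $d\ge(1+\kappa)\log_2(4/\delta)$ for some $\kappa>0$, the ensemble can be taken plain, with both constants depending on $\kappa$.

Together these bounds give our main result.

**Corollary 3.5.** For $d\ge2$ and $\Delta\ge Cr$, up to absolute constants,
$$\psi(d,\Delta)\asymp\begin{cases}r+u,&\text{if }\Delta\ge C\sqrt u\ \text{ and }\ d\ge\log_2(1/\delta)+2,\\[3pt] r+\sqrt u+\min\{u/\Delta,\sqrt r\},&\text{if }\Delta\le\sqrt u/256\ \text{ or }\ d\le\tfrac12\log_2(1/\delta).\end{cases}$$
Moreover, along any sequence of parameters with $r+u\to0$ and $\Delta=o(r+\sqrt u)$,
$$\inf_d\frac{\psi(d,\Delta)}{r+u}\to\infty.$$

We now turn to the class $\mathcal F(L,\mathbf p,s)$ used in [ZL22]. It consists of the ReLU networks
$$W_L\sigma_{\mathbf v_L}W_{L-1}\cdots\sigma_{\mathbf v_1}W_0x,\qquad x\in[0,1]^{p_0},$$
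with width vector $\mathbf p$, parameters bounded by one, and at most $s$ nonzero parameters. Here $\sigma_{\mathbf v}(z)=\max(z-\mathbf v,0)$ coordinatewise. We clip the outputs to $[0,1]$.

By [SH20, Lemma 5], this class contains a $1/n$-net in the supremum norm with
$$\log M\le(s+1)\log\big(4n(L+1)V^2\big),\qquad V=\prod_l(p_l+1).$$
Passing to the net changes the minimal true and empirical risks by at most $2/n$. Hence Theorem 3.4 holds for networks with $r\asymp s\log(VLn)/n$. The slow rate also occurs for the entire network class.

**Theorem 3.6 (Sparse networks).** Let $L<s<L+p_0$, fix $\delta$, and let $n$ be large enough. Suppose that
$$d\le\frac{\log(1/\delta)}{4\log s}\qquad\text{or}\qquad\Delta\le\frac1{50}\sqrt{\frac us}.$$
Then for every $(d,\Delta)$-ensemble over $\mathcal F(L,\mathbf p,s)$ there is a distribution under which $\mathcal E(\bar f)\ge\frac1{50}\sqrt{u/s}$ with probability greater than $\delta$.

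## 4 Examples

The parameters of each example are chosen in Appendix A.

**Two constants.** Take the constant functions $0$ and $1$, and let $Y$ be Bernoulli with mean $1/2\pm\varepsilon$. When the sample does not reveal the sign, the runs must disagree in order to hedge. Independent runs are unanimous with probability at least $2^{1-d}$. This gives Theorem 3.2(a).

**An isolated winner.** Let $X$ be uniform on $\{0,1\}^k$ and let $Y=0$. Take
$$f_0=\sqrt{1/2-\varepsilon},\qquad f_j(x)=x_j\quad(1\le j\le k).$$
Every $f_j$ with $j\ge1$ has excess risk $\varepsilon$. For a suitable $k$, one of them leads all other functions by more than $\Delta$ with probability at least $ce^{-Cn\varepsilon\Delta}$. Every run must then return it. This gives Theorem 3.2(b).

**A shallow valley.** Let $X=(I,\xi)$ be uniform on $\{1,\dots,k\}\times\{-1,1\}$ and let $Y=0$. With $|\theta|^2=k^{-1}\sum_i\theta_i^2$, take
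$$f_\theta(I,\xi)=\big(\tfrac12+\gamma|\theta|^2-\xi\theta_I\big)^{1/2},\qquad\theta\in\{0,b/m,\dots,b\}^k.\tag{2}$$
The curvature $\gamma$ is small. Overfitting costs about $k/(n\gamma)$, while averaging $\Delta$-minimizers recovers only about $\Delta/\gamma$. This gives Theorem 3.2(c).

**One input too many.** Put $k=s-L$ and $\omega=1/(8(k+1))$. Give mass $7/8$ to the origin and mass $\omega$ to each basis vector $e_1,\dots,e_{k+1}$. Define regression functions by
$$f_\pm(0)=0,\qquad f_\pm(e_1)=\tfrac12\pm\varepsilon,\qquad f_\pm(e_2)=\tfrac12,\qquad f_\pm(e_j)=1\quad(j\ge3).\tag{3}$$
A network can read at most $k$ inputs, and the best one to ignore depends on the sign. This gives Theorem 3.6.

## 5 Discussion and limitations

*The role of the star step.* The guarantee of [ZL22] improves as the first step becomes more accurate. Without the second step, the worst-case rate moves in the opposite direction. Replacing the one dependent run requires a tolerance of order $r+\sqrt u$. For a fixed dictionary size and large $n$, it also requires about $\log_2(1/\delta)$ seeds. For large classes, where $r\ge\sqrt u$, two seeds suffice.

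*Remaining gaps.* Corollary 3.5 does not give the exact rate inside the constant-factor windows around the two thresholds. For $\Delta<Cr$ we have the lower bounds above and the general upper bound $C\sqrt{r+u}$, but no matching formula. Theorem 3.6 is restricted to $s<L+p_0$, and we do not claim that its dependence on $s$ is sharp.

*Scope of the upper bounds.* Our training rules depend on $\delta$, search the whole dictionary and have large constants. They show that the lower bounds cannot be raised. They do not show that gradient descent from random initializations attains these rates.

## A Proofs

We repeatedly use the identity of [KV95]. For a convex combination $\bar f=\sum_i\lambda_ig_i$,
$$\sum_i\lambda_iR(g_i)-R(\bar f)=\sum_{i<j}\lambda_i\lambda_j\|g_i-g_j\|^2=\min_h\sum_i\lambda_i\|g_i-h\|^2.\tag{4}$$

### A.1 The main inequality

For $H:\mathcal F\to\mathbb R$, write $\bar H=H-\min_{\mathcal F}H$. Given $\eta,D>0$ and $t\ge0$, put $\beta=\eta n$ and
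$$\mathcal S(H,t)=\Big\{f\in\mathcal F:\ \bar H(f)\le t+\frac r\eta,\quad\sum_{g\in\mathcal F:\,\|g-f\|\le2D}e^{-\beta\bar H(g)}\ge e^{-\beta t}\Big\}.$$
Directly from the definition,
$$\max_{\mathcal F}|H-H'|\le6q\quad\Longrightarrow\quad\mathcal S(H,t)\subseteq\mathcal S(H',t+12q).\tag{5}$$
Put $w(g)=e^{-\beta\bar R_n(g)}$ and $w(B)=\sum_{g\in B}w(g)$. A set is *$D$-separated* if its pairwise distances in $\|\cdot\|$ exceed $D$.

**Lemma A.1.** Fix a nonrandom set $G\subseteq\mathcal F$, numbers $q,\eta\in(0,1/4]$, $D,y>0$, $t\ge0$, and an integer $K\ge2$. For $f\in G$ let $N(f)=\{g\in G:\|g-f\|\le D\}$. With probability at least $1-e^{-y}$, the conditions

1. $\|f-g\|_n\le2D$ whenever $f,g\in\mathcal F$ and $\|f-g\|\le D$,
2. $w(N(f))\ge e^{-\beta t}$ for some $f\in G$,
3. $\mathcal S(R_n,t+24q)$ has no $D$-separated subset of size $K$,

together imply
$$\min_GR-\min_{\mathcal F}R_n\le t+\frac r\eta+q+108\eta D^2+\frac{y+\log(8K)}{qn}.\tag{6}$$

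*Proof.* We delete a random fraction $q$ of the sample, build weights from the remaining points, and test those weights on the deleted points.

*Step 1: weights from a subsample.* Put
$$a_i(f)=(f(X_i)-Y_i)^2-R(f)\in[-1,1],\qquad\varphi(a)=\frac{a-qa^2/2}{1-q}.$$
For a set $J\subseteq\{1,\dots,n\}$ of retained indices, define
$$R_J(f)=R(f)+\frac1n\sum_{i\in J}\varphi(a_i(f)),\qquad\pi_J(f)=\frac{e^{-\beta R_J(f)}}{\sum_{g\in N(f)}e^{-\beta R_J(g)}}\quad(f\in G).$$
Since $|\varphi(a)-a|\le2q$ on $[-1,1]$,
$$|J^c|\le4qn\quad\Longrightarrow\quad\max_{\mathcal F}|R_J-R_n|\le6q.\tag{7}$$
Let $\mathcal S_J=G\cap\mathcal S(R_J,t+12q)$. If $\mathcal S_J$ has no $D$-separated subset of size $K$, set $\nu_J(f)=\pi_J(f)\mathbf 1\{f\in\mathcal S_J\}$. Otherwise set $\nu_J=0$.

We have $\sum_f\nu_J(f)\le K$ by the weighted Caro–Wei argument (see [AS16] for the unweighted form). Give each $g\in G$ an independent exponential clock of rate $e^{-\beta R_J(g)}$. Select $f\in\mathcal S_J$ if its clock rings first in $N(f)$. This has probability $\pi_J(f)$, and the selected set is $D$-separated. Taking its expected size proves the bound.

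*Step 2: testing on the deleted points.* Delete each index independently with probability $q$, independently of the sample, and put
$$U=\mathbb E_J\sum_{f\in G}\nu_J(f)\prod_{i\notin J}(1-a_i(f))\ge0.$$
Given $J$, the weights $\nu_J$ are independent of the deleted observations, and each product has mean one. Thus $\mathbb EU\le K$, and $U\le Ke^y$ with probability at least $1-e^{-y}$. Fix a sample for which this bound and conditions 1–3 hold.

Let $\mathbb P_f$ be the law of $J$ under which the indices are deleted independently with probabilities
$$p_i=\frac{q(1-a_i(f))}{1-qa_i(f)}\le2q.$$
Normalizing the product in $U$, and using $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$, gives
$$U=\sum_{f\in G}\mathbb E_f[\nu_J(f)]\prod_{i=1}^n(1-qa_i(f))\ge\sum_{f\in G}\mathbb E_f[\nu_J(f)]\,e^{qn(R(f)-R_n(f)-q)}.\tag{8}$$

*Step 3: the effect of deletion.* Fix $f\in G$ and $g\in N(f)$. Write $a=a_i(f)$ and $a'=a_i(g)$. The function $\varphi$ was chosen so that $(1-p_i)\varphi'(a)=1$. Hence
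$$(1-p_i)\big(\varphi(a)-\varphi(a')\big)=a-a'+\frac{q(a-a')^2}{2(1-qa)}.$$
For $|z|\le1$,
$$\log\mathbb E_fe^{z\mathbf 1\{i\in J\}}\le z+p_i(e^{-z}-1)\le(1-p_i)z+p_iz^2.$$
Take $z=\eta(\varphi(a)-\varphi(a'))$. This is allowed because $|\varphi'|\le5/3$ and $\eta\le1/4$. The right side is then at most $\eta(a-a')+3\eta q(a-a')^2$.

The loss is $2$-Lipschitz, so condition 1 gives
$$\frac1n\sum_i(a_i(f)-a_i(g))^2\le\big(2\|f-g\|_n+2\|f-g\|\big)^2\le36D^2.$$
Multiplying over $i$, we obtain
$$\mathbb E_fe^{\beta(R_J(f)-R_J(g))}\le\frac{w(g)}{w(f)}e^{108\beta qD^2}.$$
Summing over $g\in N(f)$ yields
$$\mathbb E_f\frac1{\pi_J(f)}\le\frac{w(N(f))}{w(f)}\,e^{108\beta qD^2}.\tag{9}$$

*Step 4: the heaviest ball.* Let $f_1\in G$ maximize $w(N(f))$, and call the maximum $W$. By condition 2, $W\ge e^{-\beta t}$. Put
$$B=\{f\in N(f_1):\bar R_n(f)\le t+r/\eta\}.$$
The rest of $N(f_1)$ has weight at most $Me^{-\beta t-nr}\le W/2$, so $w(B)\ge W/2$. Also $B\subseteq\mathcal S(R_n,t)$, because the ball of radius $2D$ around any $f\in B$ contains $N(f_1)$.

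Let $f\in B$. On the event $\{|J^c|\le4qn\}$, (5) and (7) give
$$f\in\mathcal S_J\subseteq\mathcal S(R_n,t+24q).$$
By condition 3, $\nu_J(f)=\pi_J(f)$ on this event. The event has $\mathbb P_f$-probability at least $1/2$ by Markov's inequality. Cauchy–Schwarz and (9) therefore give
$$\mathbb E_f\nu_J(f)\ge\frac1{4\,\mathbb E_f[1/\pi_J(f)]}\ge\frac{w(f)}{4W}e^{-108\beta qD^2}.$$
Restricting the sum in (8) to $B$, we find
$$Ke^y\ge\frac18\exp\Big\{qn\Big(\min_GR-\min_{\mathcal F}R_n-t-\frac r\eta-q-108\eta D^2\Big)\Big\}.$$
This is (6). ∎

**Proof of Theorem 3.3.** We may assume $\varepsilon\le1$ and $y\ge1$, since otherwise the claim is trivial. Apply Lemma A.1 with
$$G=\{f:\mathcal E(f)\ge\varepsilon\},\quad t=\frac\Delta2,\quad\eta=\frac{4r}\Delta,\quad q=\frac\Delta{96},\quad D^2=\frac{\varepsilon\Delta}{4000r},\quad K=\lceil e^y\rceil.$$
Note that $D^2\ge\varepsilon\ge2r$. By Chernoff's bound, condition 1 fails with probability at most $M^2e^{-2nD^2}\le e^{-y}$. By Hoeffding's inequality, $R_n(f^*)\le R(f^*)+\varepsilon/4$ except with probability $e^{-n\varepsilon^2/8}\le e^{-y}$.

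Outside the three exceptional events, suppose that $G$ contains a $(\Delta/2)$-minimizer. Then condition 2 holds, and the left side of (6) is at least $3\varepsilon/4$. Since $\log(8K)\le4y$, the right side is at most
$$\Delta+0.108\varepsilon+\varepsilon/2<3\varepsilon/4.$$
So condition 3 fails. Every element of $\mathcal S(R_n,t+24q)$ is a $\Delta$-minimizer, which proves the theorem. ∎

### A.2 Upper bounds

Let $\hat g$ be an empirical risk minimizer. All ties are broken in a fixed order. Put
$$\rho=r+u,\qquad\mu=\mathbb E\min_{\mathcal F}R_n,\qquad\Gamma(f)=R(f)-\mu.$$
Since $\mu\le R(f^*)$, we have $\mathcal E(f)\le\Gamma(f)$.

There is an absolute constant $C_1$ such that, with probability at least $1-\delta/4$, for all $f,g\in\mathcal F$,
$$\big|\min_{\mathcal F}R_n-\mu\big|\le\sqrt u,\qquad|R_n(f^*)-R(f^*)|\le\sqrt u,\tag{10}$$
$$|(R-R_n)(f)-(R-R_n)(g)|\le C_1\big(\|f-g\|\sqrt\rho+\rho\big),\tag{11}$$
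$$\big|\,\|f-g\|_n-\|f-g\|\,\big|\le C_1\sqrt\rho.\tag{12}$$
Indeed, (10) fails with probability at most $4\delta^2$ by the bounded differences inequality. For (11) and (12), apply Bernstein's inequality and a union bound to the loss differences and to $(f-g)^2$. These variables are bounded by one in absolute value and have variance at most $4\|f-g\|^2$.

We next apply Lemma A.1 at all scales. Let $A\ge1000$ and $2000Ar\le\tau\le1$. Let $C_2\ge1$ be a sufficiently large absolute constant, depending only on $C_1$. Set $\eta=1/(1000A)$ and $K=\lceil4/\delta\rceil$. For $j\ge0$ put
$$\varepsilon_j=2^jC_2A\Big(\tau+\frac u\tau\Big),\qquad D_j^2=A\varepsilon_j,\qquad q_j=\frac{2^{-j/2}\tau}{200},\qquad t_j=24\sum_{i<j}q_i.$$
Then
$$t_j+r/\eta\le\tau,\qquad\varepsilon_j\ge C_2A\rho,\qquad C_1\sqrt\rho\le D_j/4.$$
Define $G_j=\{f\in\mathcal F:\Gamma(f)\ge\varepsilon_j\}$ and
$$\hat{\mathcal S}_j=\Big\{f\in\mathcal F:\ \bar R_n(f)\le t_{j+1}+\frac r\eta,\quad w\big(\{g:\|g-f\|_n\le3D_j\}\big)\ge e^{-\beta t_{j+1}}\Big\}.$$
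The set $\hat{\mathcal S}_j$ is computable from the sample and consists of $\tau$-minimizers. Call $j$ *rich* if $\hat{\mathcal S}_j$ contains $K$ functions at pairwise empirical distance at least $3D_j/4$. Only finitely many $j$ are rich, since all distances are at most one.

**Lemma A.2.** With probability at least $1-\delta/2$, inequalities (10)–(12) hold and the following is true for every $j$. If some $f\in G_j$ satisfies
$$w\big(\{g\in G_j:\|g-f\|\le D_j\}\big)\ge e^{-\beta t_j},$$
then $j$ is rich. In particular, $j$ is rich whenever $\Gamma(\hat g)\ge\varepsilon_j$.

*Proof.* Apply Lemma A.1 with $G_j,D_j,t_j,q_j$ and $y_j=\log(2^{j+3}/\delta)$. The failure probabilities sum to $\delta/4$. Condition 1 follows from (12), and condition 2 is the hypothesis.

We have $y_j+\log(8K)\le(j+3)nu$ and $(j+3)2^{j/2}\le3\cdot2^j$. If condition 3 held, (6) and (10) would give
$$\varepsilon_j\le\sqrt u+2\tau+0.108\varepsilon_j+600\cdot2^j\frac u\tau\le0.71\varepsilon_j,$$
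which is impossible. Hence $\mathcal S(R_n,t_{j+1})$ contains a $D_j$-separated set of size $K$. By (12), this set lies in $\hat{\mathcal S}_j$ and its empirical distances are at least $3D_j/4$. The last assertion follows from $w(\hat g)=1$. ∎

**Proof of Theorem 3.4(a).** The rule that always returns $\hat g$ has excess risk at most $\sqrt{2\rho}$ with probability $1-\delta$, by Hoeffding's inequality and a union bound. It remains to attain $C(r+\sqrt u+u/\Delta)$. Take
$$A=1000,\qquad\tau=\min\{\Delta,\ 2000Ar+\sqrt u\}.$$
If $\tau>1$, the bound is trivial. Otherwise $\varepsilon_0\le C(r+\sqrt u+u/\Delta)$.

The training rule is as follows. If no index is rich, return $\hat g$. Otherwise take the largest rich index $j$, choose deterministically a set of $K$ functions witnessing its richness, and use the seed to draw one of them uniformly.

Work on the event of Lemma A.2. If no index is rich, then $\mathcal E(\bar f)\le\Gamma(\hat g)<\varepsilon_0$.

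Otherwise, let $f\in\hat{\mathcal S}_j$ and $B=\{g:\|g-f\|_n\le3D_j\}$. By (12), $B$ lies within true distance $4D_j=D_{j+4}$ of $f$. Also $w(B)\ge e^{-\beta t_{j+4}}$. Since $j+4$ is not rich, $B$ is not contained in $G_{j+4}$. So some $g\in B$ has $\Gamma(g)<16\varepsilon_j$. Using $R_n(f)-R_n(g)\le\tau$ and (11),
$$\Gamma(f)\le16\varepsilon_j+\tau+C_1(4D_j\sqrt\rho+\rho)\le17\varepsilon_j.$$
The last step holds for large $C_2$, because $D_j\sqrt\rho\le\varepsilon_j/\sqrt{C_2}$. Thus every member has excess risk at most $17\varepsilon_j$.

Given the sample, two runs coincide with probability $1/K$. By Markov's inequality, with probability at least $1-2/K\ge1-\delta/2$, at least half of the $\binom d2$ pairs of runs differ. By (12), differing members are at true distance at least $D_j/2$. Now (4) gives
$$\mathcal E(\bar f)\le17\varepsilon_j-\frac{d-1}{4d}\cdot\frac{D_j^2}4\le\Big(17-\frac A{32}\Big)\varepsilon_j<0.\qquad∎$$

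**Proof of Theorem 3.4(b).** Fix $\lambda_0\in(0,1/2]$ and put $\alpha=\lambda_0/12$. Constants in this proof may depend on $\lambda_0$. Let $\hat h$ maximize
$$\alpha\|f-\hat g\|_n^2-\bar R_n(f)$$
over the $\Delta$-minimizers $f$, and let $Q\ge0$ be the maximum. The training rule returns $\hat g$ or $\hat h$ according to a fair coin.

By (11) and (12), for all $f,g\in\mathcal F$,
$$R(f)-R(g)\le R_n(f)-R_n(g)+\alpha\|f-g\|_n^2+C\rho.\tag{13}$$
Put $z=\|\hat h-\hat g\|_n^2$. The nonnegative numbers $Q$ and $\bar R_n(\hat h)$ sum to $\alpha z$. So (13) gives $R(\hat h)\le R(\hat g)+2\alpha z+C\rho$, and (12) gives $\|\hat h-\hat g\|^2\ge z/2-C\rho$. By (4), for every $\lambda\in[\lambda_0,1-\lambda_0]$,
$$\mathcal E\big((1-\lambda)\hat g+\lambda\hat h\big)\le\mathcal E(\hat g)+2\alpha z-\frac{\lambda_0z}4+C\rho\le\mathcal E(\hat g)-Q+C\rho.\tag{14}$$

We claim that $\mathcal E(\hat g)\le Q+C\rho$ with probability at least $1-\delta/2$, jointly with (10)–(12). If $f^*$ is a $\Delta$-minimizer, this follows from (13) with $f=\hat g$ and $g=f^*$.

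Take $A=\max\{1000,24/\alpha\}$ and $\tau=2000Ar+\sqrt u$. The assumption on $\Delta$, with a large constant, gives $\Delta\ge\tau$ and $\Delta\ge\varepsilon_0+2\sqrt u$. If $\tau>1$, every function is a $\Delta$-minimizer and the claim follows. Otherwise work on the event of Lemma A.2 and consider two cases.

- Suppose $\Gamma(\hat g)<\varepsilon_0$. Then $R(f^*)<\mu+\varepsilon_0$, and (10) shows that $f^*$ is a $\Delta$-minimizer.
- Suppose $\varepsilon_j\le\Gamma(\hat g)<2\varepsilon_j$ for some $j$. Then $j$ is rich, so some $\tau$-minimizer is at empirical distance at least $3D_j/8$ from $\hat g$. Consequently
$$Q\ge\alpha A\varepsilon_j/8-\tau\ge2\varepsilon_j\ge\mathcal E(\hat g).$$

This proves the claim, so the right side of (14) is at most $C\rho$.

If $d\ge\log_2(4/\delta)$, both sides of the coin appear except with probability $2^{1-d}\le\delta/2$. The convex layer can then form the midpoint, and we take $\lambda_0=1/2$.

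For the plain average, choose $\lambda_0$ with binary entropy $\kappa/(1+\kappa)$ bits. By Chernoff's bound, the fraction of heads lies outside $[\lambda_0,1-\lambda_0]$ with probability at most $2\cdot2^{-d/(1+\kappa)}\le\delta/2$. ∎

### A.3 Lower bounds

We use the inequality [Tsy09, Lemma 2.6]
$$\int\min(dP,dP')\ge\tfrac12e^{-\mathrm{KL}(P,P')}.\tag{15}$$

**Proof of Theorem 3.2(a).** Use the two constants of Section 4. Put
$$v=\log(1/\delta)-(d+1)\log2,\qquad\varepsilon=\sqrt{v/(32n)}\le1/4.$$
The two laws $P_\pm$ have divergence at most $16\varepsilon^2$ per observation. Let $p=p(S_n)$ be the probability that one run returns $1$. Since $p^d+(1-p)^d\ge2^{1-d}$, (15) gives
$$\mathbb P_+(\text{all runs return }0)+\mathbb P_-(\text{all runs return }1)\ge2^{-d}e^{-16n\varepsilon^2}=2\delta e^{v/2}>2\delta.$$
On each of these events the excess risk, under the corresponding law, is $2\varepsilon$. ∎

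**Proof of Theorem 3.2(b).** Since $\psi$ is nonincreasing in $\Delta$, we may assume $\Delta>0$. Let $T$ be the mean of $n$ fair bits and put $p(v)=\mathbb P(T<1/2-v)$. For $0<v\le1/4$,
$$\tfrac1{16}e^{-16nv^2}\le p(v)\le\tfrac12.\tag{16}$$
The upper bound follows from symmetry. For the lower bound, recall that a binomial variable with $n$ trials and success probability above $1/n$ is at least its mean with probability above $1/4$ [GM14]. Apply this to the number of zeros among bits of mean $1/2-2v$. Under that law, $\{T<1/2-v\}$ has probability above $1/4$. The likelihood ratio with respect to fair bits has second moment $(1+16v^2)^n$, and Cauchy–Schwarz gives (16).

Put $\varepsilon_*=\frac1{256}\min\{u/\Delta,\sqrt{r+u}\}$. Then $\varepsilon_*\ge\Delta$, so $N=\lfloor\varepsilon_*/\Delta\rfloor\ge\varepsilon_*/(2\Delta)$. By (16),
$$\prod_{i=0}^{N-1}\frac{p(\varepsilon_*+(i+1)\Delta)}{p(\varepsilon_*+i\Delta)}\ge\frac18e^{-64n\varepsilon_*^2}.$$
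Hence some $\varepsilon\in[\varepsilon_*,2\varepsilon_*-\Delta]$ satisfies
$$\frac{p(\varepsilon+\Delta)}{p(\varepsilon)}\ge\frac18e^{-128n\varepsilon_*\Delta}\ge\frac{\sqrt\delta}8.$$

Use the isolated winner example with this $\varepsilon$ and
$$k=\min\{M-1,\ \lfloor1/(2p(\varepsilon))\rfloor\}\ge1.$$
The variables $R_n(f_1),\dots,R_n(f_k)$ are independent copies of $T$. Consider the event that one of them is below $1/2-\varepsilon-\Delta$ and all the others are at least $1/2-\varepsilon=R_n(f_0)$. Its probability is
$$k\,p(\varepsilon+\Delta)(1-p(\varepsilon))^{k-1}\ge\min\Big\{\frac M4p(2\varepsilon_*),\ \frac{p(\varepsilon+\Delta)}{8p(\varepsilon)}\Big\}\ge\frac{\sqrt\delta}{64}>\delta.$$
Here we used $p(2\varepsilon_*)\ge\frac1{16}(\delta/(2M))^{1/1024}$, which follows from (16). On this event the $\Delta$-minimizer is unique and has excess risk $\varepsilon\ge\varepsilon_*$. ∎

**Proof of Theorem 3.2(c).** Use (2) with
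$$k=\Big\lfloor\frac{\log M}{\log(m+1)}\Big\rfloor,\qquad\sigma=\sqrt{k/n},\qquad\gamma=\frac{192}{m^2}\le1,\qquad b=\frac\sigma{4\gamma}.$$
The dictionary has at most $M$ elements. Also $k\ge nr/(8\log m)$ and $km^4\le n$, so $b\le1/768$. For a small constant $c$, the assumption on $\Delta$ gives
$$\Delta\le\frac k{12288\,n}=\frac{\gamma^2b^2}{768}.$$

Define $f_\theta$ by (2) on the whole cube $[0,b]^k$. Its square lies in $[1/4,1]$, where the square root is $1$-Lipschitz. Therefore
$$\|f_\theta-f_{\theta'}\|^2\le(1+2\gamma b)^2|\theta-\theta'|^2\le2|\theta-\theta'|^2.$$
Put $v_i=\frac kn\sum_{l=1}^n\xi_l\mathbf 1\{I_l=i\}$. Then
$$\mathcal E(f_\theta)=\gamma|\theta|^2,\qquad R_n(f_\theta)=\tfrac12+\gamma|\theta|^2-\frac1k\sum_i\theta_iv_i.$$
The minimizer $\hat\theta$ of $R_n$ over the cube is obtained by clipping each $v_i/(2\gamma)$ to $[0,b]$.

Rounding $\hat\theta$ to the grid moves only interior coordinates, where the derivative vanishes. It therefore increases $R_n$ by at most $\gamma b^2/(4m^2)$. By strong convexity, every $\Delta$-minimizer on the grid satisfies
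$$|\theta-\hat\theta|^2\le\zeta:=\frac\Delta\gamma+\frac{b^2}{4m^2}\le\frac{\gamma b^2}{384}.$$
Apply (4) with $h=f_{\hat\theta}$, and use $|\theta|^2\ge|\hat\theta|^2/2-\zeta$. Every convex combination of $\Delta$-minimizers then has
$$\mathcal E(\bar f)\ge\gamma|\hat\theta|^2/2-3\zeta.$$

Each $v_i$ is symmetric, with $\mathbb Ev_i^2=\sigma^2$ and $\mathbb Ev_i^4\le4\sigma^4$. The Paley–Zygmund inequality gives $\mathbb P(v_i\ge\sigma/2)\ge1/16$, and in that case $\hat\theta_i=b$. Thus $|\hat\theta|^2/b^2\in[0,1]$ has mean at least $1/16$. It is therefore at least $1/32$ with probability at least $1/32>\delta$. On this event,
$$\mathcal E(\bar f)\ge\frac{\gamma b^2}{128}=\frac k{2048\,n\gamma}\ge\frac{cm^2}{\log m}\,r.\qquad∎$$

**Proof of Corollary 3.5.** The upper bounds are Theorem 3.4. Inequality (1) gives the lower bound in the first case and the term $r$ in the second.

If $\Delta\le\sqrt u/256$, Theorem 3.2(b) gives the other two terms. If $\Delta>\sqrt u/256$ and $d\le\frac12\log_2(1/\delta)$, those terms are at most $C\sqrt u$, and Theorem 3.2(a) gives $\psi\ge c\sqrt u$.

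For the last assertion, split the sequence into two parts. Where $r\le\sqrt u$, we have $\Delta=o(\sqrt u)$. Both $u/\Delta$ and $\sqrt{r+u}$ are then of larger order than $r+u$, and Theorem 3.2(b) applies. Where $r>\sqrt u$, we have $\Delta=o(r)$, $r+u\le2r$ and $\log(2M)\ge\sqrt n\to\infty$. Theorem 3.2(c) then eventually applies with any fixed $m\ge14$. ∎

**Proof of Theorem 3.6.** Use (3) with $\varepsilon=\frac18\sqrt{u/\omega}$, which is at most $1/20$ for large $n$. Since $\omega\ge1/(8s)$,
$$\omega\varepsilon/2\ge\tfrac1{50}\sqrt{u/s}.$$

A nonconstant network has a nonzero entry in each of $W_1,\dots,W_L$. This leaves at most $k$ nonzero entries for $W_0$ and the shifts. Now $f(e_j)\ne f(0)$ requires a nonzero $j$th column of $W_0$, and $f(0)\ne0$ requires a nonzero shift. On the support of $X$, every clipped network therefore lies in one of the linear spaces
$$V_j=\{f:f(0)=f(e_j)=0\},\qquad V_{ij}=\{f:f(0)=f(e_i)=f(e_j)\}\quad(i<j).$$
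There are $\binom{k+2}2\le s^2$ such spaces.

The squared distance from $f_\pm$ to $V_j$ is $\omega f_\pm(e_j)^2$. It is attained by the network that passes $\sum_{i\ne j}f_\pm(e_i)x_i$ along one path of unit weights. The squared distance to $V_{ij}$ is at least
$$\frac{(7/8)\,2\omega}{7/8+2\omega}\Big(\frac{1-\varepsilon}2\Big)^2\ge0.39\,\omega.$$
Hence, under $f_+$, all functions in any of the spaces other than $V_2$ have excess risk at least $\omega\varepsilon/2$. Under $f_-$ the same holds for all spaces other than $V_1$.

*Few seeds.* Let $Y$ be Bernoulli with mean $f_\pm(X)$. Assign each network to one space containing it. Given the sample, all $d$ runs are assigned to the same space with probability at least $s^{2-2d}$. That space contains $\bar f$, and it is bad for at least one sign.

The divergence between the two sample laws is at most $16n\omega\varepsilon^2=\frac14\log(1/\delta)$. By (15), for one sign the failure probability is at least
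$$\tfrac14s^{2-2d}\delta^{1/4}\ge s^{-2d}\delta^{1/4}\ge\delta^{3/4}>\delta.$$

*Small tolerance.* Let $Y=f_+(X)$, and let $N_j$ count the observations at $e_j$. The minimum of $R_n$ over $V_j$ is $T_j=N_jf_+(e_j)^2/n$, and a network attains it. The number $h=\sqrt n\,\varepsilon$ does not depend on $n$. By the central limit theorem,
$$\sqrt n\,(T_2-T_1)\ \Rightarrow\ \mathcal N(-\omega h,\ \omega/8).$$
Therefore
$$\mathbb P(T_2-T_1>\omega\varepsilon)\to\mathbb P\Big(\mathcal N(0,1)>\sqrt{\tfrac12\log(1/\delta)}\Big)>\delta.$$
Meanwhile $T_1\to\omega/4$ in probability, and the empirical minima over the spaces other than $V_1,V_2$ converge to limits of at least $0.39\,\omega$. Since $\Delta\le\omega\varepsilon$, for large $n$ all $\Delta$-minimizers lie in $V_1$ with probability greater than $\delta$. Then $\bar f\in V_1$, and $\mathcal E(\bar f)\ge\omega\varepsilon/2$. ∎
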